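# How Long Must the Sampling Zone Be? Tight Limits of Time-Sensitive Weight Averaging in the Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-sensitive Weight Averaging (TWA) draws $K$ snapshots from $n$ late iterates of one training run. A selector then mixes them with convex coefficients that depend on the timestamp. No selector can beat the best point in the convex hull of the snapshots. We determine how good that point is for quadratic risks on $\mathbb R^d$ with a common Hessian $A$, under stationary SGD with step size $\eta$ and additive Gaussian noise.

When the noise covariance commutes with $A$, the best excess risk is the value of an explicit knapsack problem, up to constant factors in its value and budget. The lower bound holds for every fixed target, and the upper bound for targets within a bounded number of stationary standard deviations. In particular, the hull covers such targets at the threshold $n\asymp\operatorname{tr}(A^{-1})/\eta$, $K\asymp d$. The sampling zone must therefore last as long as the **sum** of the relaxation times of all directions. For arbitrary nonsingular noise covariance, the zone length needed for the hull of all iterates to contain the pooled optimum is the same up to logarithmic factors.

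## 1 Introduction

Temporal Domain Generalization (TDG) asks a model trained on past data to perform well after the distribution has drifted. TWA (Anonymous) takes an economical approach. It trains on the pooled past, ignoring timestamps, and keeps a random sample of iterates from a late *sampling zone*. All adaptation to time is left to a selector that outputs a point of the simplex.

The generalization bounds for TWA take the snapshots as given. They involve an oracle risk $\lambda^*$, attained by choosing the best coefficients separately at each time, but do not evaluate it. The required zone length and number of snapshots are studied by ablation only. Yet the oracle risk limits every possible improvement of the selector, including one trained on future data.

We evaluate this oracle in a standard quadratic model of late training. Three ideas organize the answer for commuting noise. **1) Each direction has a price:** its relaxation time as a fraction of the zone, or $1/K$ if that is larger. **2) Prices add,** even across widely separated time scales. **3) The budget is constant:** the oracle can cancel the error in directions of bounded total price. In the others, taken together, it retains the variance of uniform averaging up to a constant factor.

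The closest results concern the time at which the convex hull of an *isotropic* process absorbs the origin (Eldan, 2014; Tikhomirov & Youssef, 2017; Kabluchko, 2026). SGD has a separate time scale for each Hessian eigenvalue. Applying isotropic results one eigenspace at a time can underestimate the threshold by an unbounded factor (Sec. 4).

Within the Gaussian quadratic model, we contribute the following.

- For commuting noise and any spectrum, we bound the oracle's excess risk from below. For bounded shifts we give a matching upper bound (Theorem 1).
- For any nonsingular noise covariance, we locate the zone length needed to absorb the pooled optimum, up to logarithms (Theorem 2).
- For power-law spectra, noise proportional to the Hessian and bounded shifts, we show that the fourth root of the zone length is always enough snapshots (Corollary 2).

## 2 Related Work

**Weight Averaging.** Iterate averaging goes back at least to Polyak & Juditsky (1992). SWAD (Cha et al., 2021) applies it to domain generalization, and Wortsman et al. (2022) also learn the coefficients. Liu et al. (2025) average fine-tuned temporal experts, which our limits do not cover. Zhao et al. (2026) give sharp bounds for tail averaging, whose coefficients are fixed in advance. A recent minimax study (arXiv:2612.34814) lets the coefficients depend on training feedback. Our oracle also knows the target, and our bounds hold instance by instance. The dynamics we use follow Mandt et al. (2017), and the commuting case is the noisy quadratic model of Zhang et al. (2019).

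**Convex Hulls of Random Processes.** About $2d$ independent symmetric points are needed to surround the origin (Wendel, 1962). Eldan (2014) treated Brownian motion up to logarithms in the exponent, and Tikhomirov & Youssef (2017) removed them. Kabluchko et al. (2017) found exact formulas for random walks with symmetric exchangeable increments. For the isotropic Ornstein–Uhlenbeck process with relaxation time 2, Kabluchko (2026) finds a transition at time $2d$ with a Gaussian profile. That result is sharper than ours in the isotropic case. We allow arbitrary relaxation times, and we estimate the distance to the hull below the threshold.

**Techniques.** Separating a path from a point by a weighted average of the path follows Eldan. Spending fresh coordinates in successive stages follows Kim & Roche (1998) and Tikhomirov & Youssef. Our addition is to track the convex set of coefficients that remain viable. Each stage forces them to concentrate in time, which makes the next stage cheaper. The upper bounds use Gaussian symmetrization (Pisier, 1986) and the covering method of Krahmer et al. (2014).

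## 3 Limits of Time-Sensitive Weight Averaging

As in the analysis of TWA, the data at time $t$ are a mixture of fixed components $h$ with probabilities $D(h|t)$. We give component $h$ the risk $\frac12\|\theta-\theta^{(h)}\|_A^2$ plus a constant. Here $\|z\|_A^2=z^\top Az$, and $A$ has eigenvalues $a_1\ge\dots\ge a_d>0$. The excess risk at time $t$ is then
$$\tfrac12\|\theta-\theta^*(t)\|_A^2,\qquad \theta^*(t)=\sum_hD(h|t)\,\theta^{(h)}.$$
The pooled past risk has Hessian $A$, and we call its minimizer $\bar\theta$. Sec. 3.1 describes the snapshots, Sec. 3.2 defines the oracle, and Sec. 3.3 states the bounds.

### 3.1 Modeling Late Sampling

The iterates follow
$$\vartheta_{s+1}=\vartheta_s-\eta\big(A(\vartheta_s-\bar\theta)+\xi_s\big),\qquad \xi_s\ \text{i.i.d. }\mathcal N(0,\Sigma),\tag{1}$$
with $\Sigma\succ0$ and $0<\eta\le1/a_1$. We assume the chain is stationary, with law $\mathcal N(\bar\theta,S)$.

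The sampling zone is $\vartheta_1,\dots,\vartheta_n$. Reservoir sampling picks a uniformly random set of $K\le n$ times $s_1<\dots<s_K$, independently of the noise. The snapshots are $\theta_k=\vartheta_{s_k}$, and $K=n$ is dense sampling. The relaxation times and their sum are
$$\tau_i=\frac1{\eta a_i},\qquad \tau_{\rm tot}=\sum_i\tau_i=\frac{\operatorname{tr}(A^{-1})}{\eta}.$$
Shifts of at most $L$ standard deviations form the ellipsoid $\mathcal E_L=\{\theta:|S^{-1/2}(\theta-\bar\theta)|\le L\}$.

### 3.2 The Oracle Selector and Its Knapsack Problem

For a target $\theta^*$, define
$$\mathcal O(\theta^*)=\min_{\mu\in\Delta_K}\tfrac12\Big\|\sum_k\mu_k\theta_k-\theta^*\Big\|_A^2 .$$
Every selector has excess risk at least $\mathcal O(\theta^*(t))$ at time $t$.

Suppose $A\Sigma=\Sigma A$, and work in a common eigenbasis. Set
$$w_i=\tfrac12a_iS_{ii},\qquad p_i=\max\{\tau_i/n,\ 1/K\},\qquad r_i=\min\{1,p_i\}.$$
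Uniform averaging has expected excess risk $\frac12\|\theta^*-\bar\theta\|_A^2+\Theta(\sum_iw_ir_i)$ (Sec. B.1). The following knapsack problem deletes terms from this sum at prices $p_i$:
$$\Psi(B)=\min\Big\{\sum_{i\notin J}w_ir_i\ :\ J\subseteq\{1,\dots,d\},\ \sum_{i\in J}p_i\le B\Big\}.\tag{2}$$

### 3.3 Theoretical Analysis of the Oracle

Throughout, $\delta\in(0,1)$ and $L\ge0$. Constants $c,C$ are positive and depend only on their subscripts.

**Theorem 1.** *In model (1), assume $A\Sigma=\Sigma A$.*

*(a) For every fixed $\theta^*\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\mathcal O(\theta^*)\ge\Psi(C_\delta)/C_\delta .$$
*This also holds for any deterministic choice of the $K$ snapshot times.*

*(b) With probability at least $1-\delta$, simultaneously for all $\theta^*\in\mathcal E_L$,*
$$\mathcal O(\theta^*)\le C_{\delta,L}\,\Psi(1/C_{\delta,L}).$$

Scaling the budget by a constant is equivalent, up to that factor in value, to scaling $n$ and $K$. The two bounds match in this sense. Taking $\delta=1/2$ in (a) and averaging over $t$ shows that every selector has expected future excess risk at least $\Psi(C)/(2C)$.

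**Theorem 2.** *In model (1), let $\Sigma\succ0$ be arbitrary, and let $\mathcal H$ be the convex hull of all $n$ iterates.*

*(a) If $n\le c_\delta\,\tau_{\rm tot}/\log(2d)$, every fixed point lies in $\mathcal H$ with probability at most $\delta$.*

*(b) If $n\ge C_\delta\,\tau_{\rm tot}\log^4(2n)$, then with probability at least $1-\delta$, $\mathcal H$ contains $\mathcal E_L$ for $L=c_\delta/\log^2(2n)$.*

## 4 Consequences for the Sampling Zone

We return to the two questions of the TWA ablation study.

**How Long?** We have $\Psi(B)=0$ exactly when $\sum_ip_i\le B$. Moreover, $\sum_ip_i$ is within a factor two of $\tau_{\rm tot}/n+d/K$. Theorem 1 therefore gives a threshold.

**Corollary 1.** *Assume $A\Sigma=\Sigma A$. If $\tau_{\rm tot}/n+d/K\le c_{\delta,L}$, the hull of the snapshots contains $\mathcal E_L$ with probability at least $1-\delta$. If $\tau_{\rm tot}/n+d/K\ge C_\delta$, it contains any fixed point with probability at most $\delta$.*

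For example, let $A$ have eigenvalue $2^j$ with multiplicity $2^j$, for $0\le j<m$. Each eigenspace alone needs a zone of order $1/\eta$. Together they need order $m/\eta$, although they evolve independently and simultaneously.

This cost comes from the simplex constraint. Any $d+1$ iterates are almost surely affinely independent, so signed coefficients reach every target from a zone of length $d+1$.

**How Many?** For power-law spectra, the knapsack problem has a simple solution.

**Corollary 2.** *Let $a_i=i^{-\alpha}$ with $\alpha>1$, let $\Sigma=\sigma^2A$, and let $T=\eta n\ge1$. Assume $d\ge C_\delta(K+T^{1/\alpha})$. For every fixed $\theta^*\in\mathcal E_L$, with probability at least $1-\delta$,*
$$\mathcal O(\theta^*)\asymp\eta\sigma^2\big(K^{-\alpha}+T^{-(1-1/\alpha)}\big),$$
*with constants depending only on $\alpha,\delta,L$.*

The second term has the order of the variance of dense uniform averaging. Time sensitivity can thus reduce the cost of a bounded shift to that level, but cannot improve its order. Snapshots beyond $K\asymp T^{(\alpha-1)/\alpha^2}$ gain only a constant factor, and this exponent never exceeds $1/4$. This agrees qualitatively with the diminishing returns reported for TWA after ten snapshots.

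## 5 Conclusion

In the noisy quadratic model, a knapsack problem describes the best that convex averaging of late iterates can achieve under bounded shifts. Exact tracking requires a zone whose length is of the order of the sum of all relaxation times. Going past these limits requires different snapshots or coefficients outside the simplex.

**Limitations.** We assume quadratic risks, a common Hessian, stationarity and additive Gaussian noise. TWA's own bounds use the 0–1 loss, and its experiments use Adam and BatchNorm, none of which we model. For noncommuting noise, we determine only the absorption threshold, with logarithmic gaps. Our constants are large and give no numerical predictions.

## A Appendix

Sec. B.1 fixes notation and lists the published results we use. Sec. B.2 proves five lemmas, from which Secs. B.3 and B.4 derive the theorems. Sec. C proves Corollary 2.

## B Theoretical Analysis

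### B.1 Definitions and Assumptions

#### B.1.1 Normalized Coordinates

In an eigenbasis of $A$, let
$$X_i(s)=\frac{(\vartheta_s-\bar\theta)_i}{\sqrt{S_{ii}}},\qquad b_i=\frac{(\theta^*-\bar\theta)_i}{\sqrt{S_{ii}}},\qquad X_i(\mu)=\sum_k\mu_kX_i(s_k).$$
For any $\Sigma$, the sequence $X_i$ is centered Gaussian with covariance $\rho_i^{|s-s'|}$, where $\rho_i=1-1/\tau_i\in[0,1)$. In the commuting case these sequences are independent, and
$$\mathcal O(\theta^*)=\min_\mu\sum_iw_i(X_i(\mu)-b_i)^2 .$$

Write $\operatorname{avg}_s$ for the average over $1\le s\le n$, and $\|V\|_4=(\mathbb E|V|^4)^{1/4}$. The covariance matrix of $X_i$ has row sums at most $\min\{n,2\tau_i\}$. Hence, for $f\in\mathbb R^n$,
$$\operatorname{Var}\big(\operatorname{avg}_sf_sX_i(s)\big)\le\min\{1,2\tau_i/n\}\operatorname{avg}_sf_s^2.\tag{3}$$

#### B.1.2 Concentration of the Coefficients

Fix the snapshot times, and place snapshot $k$ at
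$$x_k=\tfrac12\Big(\frac{s_k-1}n+\frac{k-1}K\Big)\in[0,1).$$
Let $j_i$ be the least integer with $2^{j_i}\ge4/r_i$, so that $2^{-j_i}\ge r_i/8$. For $k\ne l$,
$$\operatorname{Var}(X_i(s_k)-X_i(s_l))\le\min\Big\{\frac{2|s_k-s_l|}{\tau_i},2\Big\}\le\frac{4|x_k-x_l|}{p_i}\le2^{j_i}|x_k-x_l|.\tag{4}$$

A *level-$j$ cell* is a dyadic interval $I\subseteq[0,1)$ of length $2^{-j}$. Put $\mu(I)=\sum_{x_k\in I}\mu_k$ and
$$N_j(\mu)=2^j\sum_{I\text{ of level }j}\mu(I)^2 .$$
Then $N_0=1$, $N_j$ is nondecreasing in $j$, and $N_j\le2^j$. All correlations of $X_i$ are nonnegative. By (4), they are at least $1/2$ within a level-$j_i$ cell. Therefore, for every $\mu\in\Delta_K$,
$$\operatorname{Var}X_i(\mu)\ge\tfrac12\,2^{-j_i}N_{j_i}(\mu)\ge r_i/16.\tag{5}$$
For uniform $\mu$ and random times, the mean variance is at most $\min\{1,1/K+2\tau_i/n\}\le3r_i$. With (5), this proves the claim about uniform averaging in Sec. 3.2.

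#### B.1.3 Published Results Used

Below, $g$ denotes a standard Gaussian variable or vector, and the $\epsilon_k$ are independent random signs.

- **(F1)** A polynomial $Z$ of degree at most two in jointly Gaussian variables satisfies $\|Z\|_4\le3(\mathbb EZ^2)^{1/2}$ (Janson, 1997, Ch. 5).
- **(F2)** Let $G,G'$ be i.i.d. centered Gaussian vectors. Let $F$ be a $C^1$ map of polynomial growth into a finite-dimensional space, and let $\Phi\ge0$ be convex. Then $\mathbb E\Phi(F(G)-\mathbb EF(G))\le\mathbb E\Phi(\frac\pi2DF(G)G')$ (Pisier, 1986).
- **(F3)** If centered Gaussian processes satisfy $\mathbb E(\Gamma_a-\Gamma_b)^2\le\mathbb E(\Gamma'_a-\Gamma'_b)^2$ for all $a,b$, then $\mathbb E\sup\Gamma\le\mathbb E\sup\Gamma'$. Also $\mathbb E\sup|\Gamma|^2\le C(\mathbb E\sup|\Gamma|)^2$ (Ledoux & Talagrand, 1991, Ch. 3).
- **(F4)** The mean of a convex function of a sum of vectors sampled without replacement is at most its mean under sampling with replacement (Hoeffding, 1963; Gross & Nesme, 2010). If $\psi$ is 1-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_z|\sum_k\epsilon_k\psi(z_k)|\le2\mathbb E\sup_z|\sum_k\epsilon_kz_k|$, over any bounded set of vectors $z$ (Ledoux & Talagrand, 1991, Thm. 4.12).
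- **(F5)** For a square matrix $Q$, $\Pr(|g^\top Qg-\operatorname{tr}Q|>x)\le2\exp(-c\min\{x^2/\|Q\|_F^2,\ x/\|Q\|\})$ (Rudelson & Vershynin, 2013).
- **(F6)** If $\Xi$ is a Gaussian or Rademacher series of fixed $d_1\times d_2$ matrices, then $(\mathbb E\|\Xi\|)^2\le2\log(d_1+d_2)\max\{\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\}$ (Tropp, 2015, Thm. 4.1.1).
- **(F7)** Let a finite set of matrices $Q$ have operator-norm covering numbers $\mathcal N(x)$. Then $\mathbb E\max_Q|Qg|^2\le C\max_Q\|Q\|_F^2+C(\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx)^2$ (Krahmer et al., 2014, Thm. 3.1, with Dudley's bound).

### B.2 Lemmas

We begin with a standard Kolmogorov chaining estimate.

**Lemma 1.** *Let finitely many random vectors $V_k$ be indexed by distinct points $x_k$ in an interval of length $\ell$. If $\|V_k-V_l\|_4\le\gamma\sqrt{|x_k-x_l|/\ell}$ for all $k,l$, then $\|\max_k|V_k-V_{k_0}|\|_4\le8\gamma$ for every $k_0$.*

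*Proof.* For each $m\ge0$, split the interval into $2^m$ equal parts. Choose a representative in each occupied part, with $k_0$ at $m=0$. Link each representative to that of its parent part.

Step $m\ge1$ has at most $2^m$ links, each of $L^4$ norm at most $\gamma2^{-(m-1)/2}$. Their maximum has $L^4$ norm at most $\sqrt2\gamma2^{-m/4}$. Every point is eventually a representative, and these bounds sum to less than $8\gamma$. □

The next lemma shows that coefficients which nearly hit the target in many coordinates must be concentrated. In Lemmas 2 and 3, the snapshot times are fixed, the noise commutes with $A$, and $v_1,\dots,v_d\in(0,1]$ are arbitrary weights.

**Lemma 2.** *Let $J$ be a set of coordinates with $j_i\le j$, and let $Y_J(\mu)=(\sqrt{v_i}(X_i(\mu)-b_i))_{i\in J}$. Let $\mathcal C\subseteq\Delta_K$ be a fixed nonempty compact convex set, and suppose*
$$q:=\min_{\mu\in\mathcal C}\mathbb E|Y_J(\mu)|^2\ge1 .$$
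*With probability at least $1-C/\sqrt q$, every $\mu\in\mathcal C$ with $|Y_J(\mu)|^2\le q/8$ has $N_j(\mu)\ge q^{3/2}$.*

*Proof.* Write $Y=Y_J$, and let $Y_k$ be its value at the $k$-th vertex of the simplex. Let $\mu_0$ attain $q$, and set
$$Z_k=\langle Y(\mu_0),Y_k\rangle-\mathbb E\langle Y(\mu_0),Y_k\rangle .$$
First-order optimality gives $\mathbb E\langle Y(\mu_0),Y(\mu)\rangle\ge q$ on $\mathcal C$. Thus
$$\langle Y(\mu_0),Y(\mu)\rangle\ge q+\sum_k\mu_kZ_k\qquad(\mu\in\mathcal C).\tag{6}$$

For jointly Gaussian $U,V$, the linear and quadratic parts of $UV$ are uncorrelated. Consequently,
$$\operatorname{Var}(UV)\le2(\mathbb EU)^2\operatorname{Var}V+2(\mathbb EV)^2\operatorname{Var}U+2\operatorname{Var}U\operatorname{Var}V .$$
Take $U=X_i(\mu_0)-b_i$, whose variance is at most 1. The right side is at most $4\mathbb EU^2$ when $V=X_i(s_k)-b_i$ or $V=U$. It equals $2\mathbb EU^2\operatorname{Var}V$ when $V$ is centered. Independence across $i$, the bound $v_i^2\le v_i$, and (4) now give
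$$\operatorname{Var}Z_k\le4q,\qquad\operatorname{Var}|Y(\mu_0)|^2\le4q,\qquad\operatorname{Var}(Z_k-Z_l)\le2q\,2^j|x_k-x_l| .$$

For a level-$j$ cell $I$, let $Z_I^*=\max_{x_k\in I}|Z_k|$, with value 0 if $I$ is empty. By (F1) and Lemma 1,
$$\|Z_I^*\|_4\le6\sqrt q+24\sqrt{2q}\le40\sqrt q .$$
So $\bar Z=(2^{-j}\sum_I(Z_I^*)^4)^{1/4}$ satisfies $\mathbb E\bar Z^4\le40^4q^2$. Two applications of Cauchy–Schwarz give, for all $\mu\in\Delta_K$,
$$\Big|\sum_k\mu_kZ_k\Big|\le\Big(\sum_I\mu(I)(Z_I^*)^2\Big)^{1/2}\le\bar Z\,N_j(\mu)^{1/4}.\tag{7}$$

By Chebyshev and Markov, with probability at least $1-C/\sqrt q$ we have both $|Y(\mu_0)|^2\le2q$ and $\bar Z^4\le q^{5/2}/16$. On this event, let $\mu\in\mathcal C$ have $|Y(\mu)|^2\le q/8$. The left side of (6) is then at most $q/2$. By (7), $\bar ZN_j(\mu)^{1/4}\ge q/2$, and hence $N_j(\mu)\ge q^{3/2}$. □

By (5), concentration raises the variance of every faster coordinate. We iterate this effect from slow coordinates to fast ones, until the required concentration is impossible.

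**Lemma 3.** *Suppose $R:=\sum_iv_i2^{-j_i}\ge64$. With probability at least $1-C/\sqrt R$,*
$$\min_{\mu\in\Delta_K}\sum_iv_i(X_i(\mu)-b_i)^2>R/128 .$$

*Proof.* Order the coordinates so that $j_i$ is nondecreasing, and call $v_i2^{-j_i}$ the mass of coordinate $i$. For $\ell=0,1,\dots$, let $J_\ell$ be the shortest initial run of unused coordinates with mass at least $2^{-\ell}R/8$. Let $j(\ell)$ be the level $j_i$ of its last coordinate. Stop after forming $J_\ell$ if $2^{j(\ell)}<8^{\ell+1}$.

This deterministic construction never runs out of coordinates. Indeed, if stage $\ell$ is reached, every unused coordinate has mass at most $8^{-\ell}$. Thus $J_\ell$ has mass at most $2^{-\ell}R/8+8^{-\ell}$. The total mass used is always at most $R/4+8/7\le R/2$, which leaves enough for another group. Since $d$ is finite, the stopping condition holds at some stage $\ell^*$.

Define compact convex sets by
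$$\mathcal C_0=\Delta_K,\qquad\mathcal C_{\ell+1}=\{\mu\in\mathcal C_\ell:|Y_{J_\ell}(\mu)|^2\le R/128\}.$$
Put $j(-1)=0$. Let $\mathcal G_\ell$ be the event that every $\mu\in\mathcal C_\ell$ has $N_{j(\ell-1)}(\mu)\ge8^\ell$. The event $\mathcal G_0$ always holds.

Condition on the coordinates in $J_0,\dots,J_{\ell-1}$, and suppose $\mathcal G_\ell$ holds. This fixes $\mathcal C_\ell$ and leaves the law of the coordinates in $J_\ell$ unchanged. If $\mathcal C_\ell$ is empty, $\mathcal G_{\ell+1}$ holds trivially. Otherwise, (5) and the monotonicity of $N_j$ show that the minimum in Lemma 2 satisfies
$$q\ge\tfrac12\cdot8^\ell\cdot2^{-\ell}R/8=4^\ell R/16\ge4^{\ell+1}.$$
In particular, $q/8\ge R/128$ and $q^{3/2}\ge8^{\ell+1}$. By Lemma 2, $\mathcal G_{\ell+1}$ fails with conditional probability at most $C2^{-\ell}/\sqrt R$.

Summing over $\ell$, the event $\mathcal G_{\ell^*+1}$ has probability at least $1-C/\sqrt R$. But $N_{j(\ell^*)}\le2^{j(\ell^*)}<8^{\ell^*+1}$, so on that event $\mathcal C_{\ell^*+1}$ is empty. Every $\mu$ therefore violates one of the constraints. □

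A single direction that barely moves needs a separate estimate.

**Lemma 4.** *For each $\delta$ there are $M\ge1$ and $\varepsilon>0$ with the following property, for any $\Sigma\succ0$. If $\tau_i\ge Mn$, then $\min_\mu|X_i(\mu)-b_i|\ge\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We have $\|X_i(s)-X_i(s')\|_4\le2\sqrt{|s-s'|/(Mn)}$. Lemma 1 gives $\mathbb E\max_s|X_i(s)-X_i(1)|\le16/\sqrt M$. Also $\Pr(|X_i(1)-b_i|\le2\varepsilon)\le2\varepsilon$. The failure probability is thus at most $2\varepsilon+16/(\varepsilon\sqrt M)$. Take $\varepsilon=\delta/4$ and $M$ large. □

For the upper bound, we need a uniform law of large numbers that charges each coordinate only its own price.

**Lemma 5.** *Assume commuting noise and reservoir sampling. For $v_i\in(0,1]$, let $\mathcal U=\{u:|u|\le1,\ \sum_iu_i^2/v_i\le2\}$. Suppose $|\psi'|\le1$ and $\psi'$ is 1-Lipschitz. Then*
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1K\sum_k\psi(\langle u,X(s_k)\rangle)-\mathbb E\psi(|u|g)\Big|\le C\Big(\sum_iv_ir_i\Big)^{1/2}.$$

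*Proof.* We may assume $\psi(0)=0$. First compare the snapshot average with the average over the whole zone. Conditionally on $X$, pass to sampling with replacement, symmetrize, and apply the contraction inequality in (F4). The expected supremum of the difference is at most
$$4\,\mathbb E\sup_{u\in\mathcal U}\Big|\Big\langle u,\frac1K\sum_k\epsilon_kX(s_k)\Big\rangle\Big|\le4\Big(\frac2K\sum_iv_i\Big)^{1/2}.$$
This has the required size because $1/K\le r_i$. It remains to treat the whole zone.

For $j\ge0$, let *band $j$* contain the coordinates with $2^{-j-1}<\min\{1,\tau_i/n\}\le2^{-j}$. Write $u^j,u^{\le j},u^{>j}$ for the corresponding restrictions of $u$. Let $V_j$ be the sum of $v_i$ over bands $0,\dots,j$. Define
$$F_j(u)=\operatorname{avg}_s\mathbb E_g\,\psi\big(\langle u^{\le j},X(s)\rangle+|u^{>j}|g\big).$$
Then $F_{-1}(u)=\mathbb E\psi(|u|g)$, and the last $F_j$ is the zone average. Moreover, $F_{j-1}$ is the expectation of $F_j$ over band $j$.

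Set $\alpha_j(u)^2=\sum_{i\in\text{band }j}u_i^2/v_i$ and
$$D_j=\sup_{u\in\mathcal U,\ u^j\ne0}\frac{|F_j(u)-F_{j-1}(u)|}{\alpha_j(u)},$$
with $D_j=0$ for an empty band. Since $\sum_j\alpha_j(u)^2\le2$, the deviation of the zone average is uniformly at most $(2\sum_jD_j^2)^{1/2}$. We claim that
$$\mathbb ED_j^2\le C2^{-j}V_j.\tag{8}$$
This suffices, because summing the geometric series gives $\sum_j2^{-j}V_j\le4\sum_iv_ir_i$.

To prove (8), let $h(z,\sigma)=\mathbb E\psi'(z+\sigma g)$. This function is bounded by 1 and is 1-Lipschitz in each argument. With $X'$ an independent copy of $X$, define
$$\Gamma(u,\sigma,y)=\operatorname{avg}_s\,h(\langle u^{\le j},X(s)\rangle,\sigma)\,\langle y,X'(s)\rangle .$$
Here $u\in\mathcal U$, $\sigma\in[0,1]$, and $y$ is supported on band $j$ with $\sum_iy_i^2/v_i\le1$. In particular, $|y|^2\le\min\{1,V_j\}$.

Apply (F2) to band $j$, conditionally on the earlier bands, with $\Phi$ the squared supremum norm. We do this on finite sets of $u$ and pass to the limit. The derivative of $F_j(u)/\alpha_j(u)$ in the direction $X'$ is $\Gamma(u,|u^{>j}|,u^j/\alpha_j(u))$. Therefore $\mathbb ED_j^2\le\frac{\pi^2}4\mathbb E\sup\Gamma^2$.

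Given $X$, the process $\Gamma$ is centered Gaussian. By (3) and independence of the coordinates, its increment variances are at most
$$6\cdot2^{-j}\Big(|y-\tilde y|^2+\operatorname{avg}_s\langle(u-\tilde u)^{\le j},X(s)\rangle^2+V_j(\sigma-\tilde\sigma)^2\Big).$$
These are the increment variances of
$$\sqrt{6\cdot2^{-j}}\Big(\langle y,g\rangle+n^{-1/2}\sum_sg_s'\langle u^{\le j},X(s)\rangle+\sqrt{V_j}\,\sigma g''\Big),$$
where $g,g',g''$ are independent and standard Gaussian. The conditional expected supremum of this process is at most
$$\sqrt{6\cdot2^{-j}}\Big(2\sqrt{V_j}+\Big(2\sum_{i\in\text{bands}\le j}v_i\operatorname{avg}_sX_i(s)^2\Big)^{1/2}\Big).$$
Symmetry in $y$ gives $\sup\Gamma=\sup|\Gamma|$. Applying both parts of (F3) and averaging over $X$ proves (8). □

### B.3 Proof of Theorem 1

**Lower bound.** Condition on the snapshot times. Choose $B\ge512$ so that Lemma 3 fails with probability at most $\delta/2$ whenever $R\ge B/8$. Take $M,\varepsilon$ from Lemma 4 with failure probability $\delta/2$.

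If $\sum_ir_i\le B$, set $\lambda=0$. Otherwise, by continuity, choose $\lambda>0$ so that $v_i=\min\{1,w_i/\lambda\}$ satisfies $\sum_iv_ir_i=B$. In the latter case, $R\ge B/8$ and $w_i\ge\lambda v_i$, so Lemma 3 applies. In both cases, with probability at least $1-\delta/2$,
$$\mathcal O(\theta^*)\ge\lambda B/1024 .$$

Let $J=\{i:w_i>\lambda\}$. The choice of $\lambda$ gives $\sum_{i\in J}r_i\le B$ and $\sum_{i\notin J}w_ir_i\le\lambda B$.

Let $J'=\{i\in J:p_i>M\}$. Its members have $r_i=1$ and $\tau_i>Mn$, so $|J'|\le B$. Let $w'=\max_{i\in J'}w_i$, with $w'=0$ if $J'$ is empty. Lemma 4 gives $\mathcal O(\theta^*)\ge\varepsilon^2w'$ with probability at least $1-\delta/2$.

On $J\setminus J'$ we have $p_i\le Mr_i$, so this set has price at most $MB$. Hence, with probability at least $1-\delta$,
$$\Psi(MB)\le\lambda B+Bw'\le(1024+B/\varepsilon^2)\,\mathcal O(\theta^*).$$
Since $\Psi$ is nonincreasing, (a) follows.

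**Upper bound.** Let $\psi_1(z)=z$. Let $\psi_2$ vanish on $(-\infty,L]$ and have derivative $\min\{1,(z-L)_+\}$. By Lemma 5 and Markov, there is $\beta=\beta(\delta,L)>0$ with the following property. If $\sum_iv_ir_i\le2\beta$, then with probability at least $1-\delta$, the uniform deviations for both $\psi_1$ and $\psi_2$ are less than $\min\{1,\mathbb E\psi_2(g)\}$.

On that event, every $u\in\mathcal U$ satisfies
$$\max_k\langle u,X(s_k)\rangle\ge-1,\qquad\text{and}\qquad\max_k\langle u,X(s_k)\rangle>L\ \text{ if }|u|=1.\tag{9}$$

If $\Psi(\beta)>0$, set $\lambda=\Psi(\beta)/\beta$. Otherwise take any $0<\lambda\le\min_iw_i$. Put $v_i=\min\{1,w_i/\lambda\}$. Splitting the sum along an optimal set in (2) gives $\sum_iv_ir_i\le\beta+\Psi(\beta)/\lambda\le2\beta$. So (9) holds with probability at least $1-\delta$.

Let $|b|\le L$ and suppose $\mathcal O(\theta^*)>0$. The nearest-point separating hyperplane gives $u\ne0$ with
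$$\langle u,b\rangle-\max_k\langle u,X(s_k)\rangle=\Big(\mathcal O(\theta^*)\sum_iu_i^2/w_i\Big)^{1/2}.$$
Rescale $u$ so that $\max\{|u|^2,\ \lambda\sum_iu_i^2/w_i\}=1$. Since $1/v_i\le1+\lambda/w_i$, we have $u\in\mathcal U$.

If $|u|=1$, the left side is negative by (9), which is impossible. So $\sum_iu_i^2/w_i=1/\lambda$, and (9) bounds the left side by $L+1$. Thus $\mathcal O(\theta^*)\le(L+1)^2\lambda$. When $\Psi(\beta)=0$, all $v_i$ equal 1, so the event does not depend on $\lambda$ and we let $\lambda\to0$. This proves (b). □

### B.4 Proof of Theorem 2

For a set $J$ of eigen-coordinates, let $S_J$ be the corresponding principal submatrix of $S$. Put $G_s=S_J^{-1/2}(\vartheta_s-\bar\theta)_J$. Each $G_s$ is standard Gaussian, and
$$\mathbb E\langle G_s,G_{s'}\rangle=\operatorname{tr}\big(S_J^{-1}\operatorname{diag}(\rho_i^{|s-s'|})S_J\big)=\sum_{i\in J}\rho_i^{|s-s'|}.\tag{10}$$
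The noise covariance has cancelled, and both parts rest on this identity.

**Lower bound.** Take $K=n$, so that $x_s=(s-1)/n$. If some $\tau_i\ge Mn$, Lemma 4 finishes the proof. Otherwise let $J=\{i:\tau_i\ge n/d\}$. Then $\sum_{i\in J}r_i\ge(\tau_{\rm tot}/n-1)/M$.

Set $b=S_J^{-1/2}(\theta^*-\bar\theta)_J$, $Y_s=G_s-b$, and $Y(\mu)=\sum_s\mu_sY_s$. Let $\mu_0$ minimize $\mathbb E|Y(\mu)|^2$ on $\Delta_n$, with minimum $q$. By (5) and (10),
$$q\ge|b|^2+\frac{\tau_{\rm tot}/n-1}{16M}.$$
Optimality gives $\mathbb E\langle Y(\mu_0),Y_s\rangle\ge q$ for every $s$.

Write $G_s=Q_sg$ with $\|Q_s\|=1$, and let $P=\sum_s\mu_{0,s}Q_s$. Then $\|P\|\le1$ and $\|P\|_F^2\le q$. The quadratic part of $\langle Y(\mu_0),Y_s\rangle$ has matrix $P^\top Q_s$, of operator norm at most 1 and squared Frobenius norm at most $q$. Its linear part has variance at most $4q$. By (F5) and the Gaussian tail bound,
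$$\Pr\big(\langle Y(\mu_0),Y_s\rangle<3q/4\big)\le C\exp(-cq).$$
Replacing $Q_s$ by $P$ gives in the same way $\Pr(|Y(\mu_0)|^2>2q)\le C\exp(-cq)$.

Split $[0,1)$ into $d^4$ equal intervals, and choose a representative time in each occupied one. By (10) and the definition of $J$, $\|Y_s-Y_{s'}\|_4\le2d\sqrt{|x_s-x_{s'}|}$. By Lemma 1, the largest distance to the representative within one interval has $L^4$ norm at most $16/d$. Its maximum over all intervals therefore has $L^4$ norm at most 16. It exceeds $\sqrt q/4$ with probability at most $64/\sqrt q$.

Outside an event of probability $Cd^4\exp(-cq)+64/\sqrt q$, every $s$ thus satisfies
$$\langle Y(\mu_0),Y_s\rangle\ge3q/4-\sqrt{2q}\cdot\sqrt q/4>0 .$$
This separates $\theta^*$ from $\mathcal H$. For small enough $c_\delta$, the hypothesis makes $q/\log(2d)$ large enough that the failure probability is at most $\delta$.

**Upper bound.** Now let $J$ contain all coordinates, and put $\Lambda=\log(2n)$. For large $C_\delta$, the hypothesis implies $\Lambda\ge1$ and $d\le\tau_{\rm tot}\le n$. The $n\times n$ matrix in (10) has norm at most $2\tau_{\rm tot}$. Hence
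$$\mathbb E\Big|\sum_sm_sG_s\Big|^2\le2\tau_{\rm tot}|m|^2\qquad(m\in\mathbb C^n).\tag{11}$$

*Step 1: every direction has empirical second moment near 1.* Let $\hat S=\operatorname{avg}_sG_sG_s^\top$. By (F2), $\mathbb E\|\hat S-I\|\le\frac\pi n\mathbb E\|\Xi\|$, where $\Xi=\sum_sG_sG_s'^\top$ and $G'$ is an independent copy of $G$.

Given $G$, the matrix $\Xi$ is centered Gaussian. Write $\mathbb E'$ for the expectation over $G'$. By (10), $\mathbb E'\Xi\Xi^\top\preceq2n\tau_{\rm tot}\hat S$. For a unit vector $u$, the stationary sequence $\langle u,G_s'\rangle$ has a spectral probability measure $\nu_u$. With $\hat G(\omega)=\sum_se^{\mathrm i\omega s}G_s$, we obtain
$$\mathbb E'|\Xi u|^2=\int|\hat G(\omega)|^2\,d\nu_u(\omega)\le\sup_\omega|\hat G(\omega)|^2 .$$

Bernstein's inequality for trigonometric polynomials gives $\sup|d\hat G/d\omega|\le n\sup|\hat G|$. So $\sup|\hat G|$ is at most twice its maximum over $7n$ equally spaced frequencies. A centered Gaussian vector $V$ with $\mathbb E|V|^2\le v$ has $\mathbb E\exp(|V|^2/(4v))\le\sqrt2$, by Jensen. With (11), this gives $\mathbb E\sup|\hat G|^2\le Cn\tau_{\rm tot}\Lambda$. By (F6), the quantity $x=\mathbb E\|\hat S-I\|$ satisfies
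$$x^2\le C\,\frac{\tau_{\rm tot}}n\,\Lambda(\Lambda+1+x).\tag{12}$$

*Step 2: no direction is concentrated on few iterates.* Write $G_s=Q_sg$ with $g\in\mathbb R^{nd}$ and $\|Q_s\|=1$. Put $Q(m)=\sum_sm_sQ_s$. Let $W_k$ be the maximum of $|Q(m)g|$ over vectors $m\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries.

We cover these matrices by Maurey's empirical method. Sample $\ell$ of the $k$ signed terms of $Q(m)$ independently, and multiply their sum by $k/\ell$. By symmetrization and (F6), the expected operator-norm error is at most $Ck\sqrt{\Lambda/\ell}$. There are at most $(2n)^\ell$ possible outcomes in total. The set itself has at most $(2n)^k$ elements and diameter at most $2k$. Hence
$$\log\mathcal N(x)\le\min\{k\Lambda,\ Ck^2\Lambda^2/x^2\}\qquad(0<x\le2k).$$
Splitting the entropy integral at $x=1$ bounds it by $Ck\Lambda^2$. By (F7) and (11),
$$\mathbb EW_k^2\le C(k\tau_{\rm tot}+k^2\Lambda^4).\tag{13}$$

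*Step 3: the hull contains a ball.* Let $\varepsilon=c'_\delta/\Lambda^4$ and $k_0=\lceil\varepsilon n\rceil$. Choose $c'_\delta$ small and then $C_\delta$ large, so that in particular $\varepsilon n\ge1$. By (11), (12), (13) and Markov, with probability at least $1-\delta$,
$$\|\hat S-I\|\le\tfrac12,\qquad\sum_{k\le k_0}\frac{W_k^2}{k^2}\le\frac n4,\qquad|\operatorname{avg}_sG_s|\le\frac{\sqrt\varepsilon}4 .$$

On this event, take any unit vector $u$ and put $z_s=\langle u,G_s\rangle$. Then $\sum_sz_s^2\ge n/2$. The $k$-th largest $|z_s|$ is at most $W_k/k$, so the largest $k_0$ terms contribute at most $n/4$ to this sum. Each remaining term has $|z_s|\le1/(2\sqrt\varepsilon)$, and together they contribute at least $n/4$. Thus $\operatorname{avg}_s|z_s|\ge\sqrt\varepsilon/2$, and
$$\max_sz_s\ge\tfrac12\big(\operatorname{avg}_s|z_s|+\operatorname{avg}_sz_s\big)\ge\sqrt\varepsilon/8 .$$
Since $u$ was arbitrary, the hull of the $G_s$ contains the ball of radius $\sqrt\varepsilon/8$. This proves (b). □

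## C Proof of Corollary 2

Here $S_{ii}=\eta\sigma^2/(2-\eta a_i)$, so $w_i\asymp\eta\sigma^2i^{-\alpha}$. The prices are $p_i=\max\{i^\alpha/T,1/K\}$. By Theorem 1 with failure probability $\delta/2$, it suffices to estimate $\Psi(B)$ for fixed $B>0$. We omit the factor $\eta\sigma^2$ and let constants depend on $B$ and $\alpha$.

For the upper bound, let $x=\min\{BK/2,(BT/2)^{1/(1+\alpha)}\}$ and $J=\{i\le x\}$. Its price is at most $x/K+x^{1+\alpha}/T\le B$. Using $1/K\le B/(2x)$,
$$\Psi(B)\lesssim\frac1K\sum_{i>x}i^{-\alpha}+\sum_i\min\{i^{-\alpha},1/T\}\lesssim x^{-\alpha}+T^{1/\alpha-1}.$$
Now $x^{-\alpha}\lesssim K^{-\alpha}+T^{-\alpha/(1+\alpha)}$. Since $\alpha/(1+\alpha)\ge1-1/\alpha$ and $T\ge1$, the upper bound follows.

For the lower bound, let $J$ be feasible. It has at most $BK$ elements, so it omits at least $K$ of the first $\lceil(B+1)K\rceil$ indices. Each of these contributes $\gtrsim K^{-\alpha-1}$, for a total $\gtrsim K^{-\alpha}$.

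Next let $i_0=\lceil T^{1/\alpha}\rceil$. Indices $i\ge i_0$ have price at least 1, so at most $B$ of them belong to $J$. Thus $J$ omits at least $i_0$ indices in $[i_0,(B+2)i_0]$. Each contributes $\gtrsim1/T$, for a total $\gtrsim T^{1/\alpha-1}$. The assumption on $d$ ensures that all these indices exist. □
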